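# A Nearly Pass-Optimal Hybrid Gradient Hamiltonian Monte Carlo Method for Locally Strongly Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient MCMC is meant to draw a posterior sample while reading the data only a few times. We determine how few for a class of non-Gaussian posteriors with $n$ observations in dimension $d$. In this class the average loss is smooth, is well conditioned on a known ball, and grows outside it. The gradient noise of $b\gtrsim d$ consecutive observations has size and Lipschitz constant $\tilde O(\sqrt{d/b})$.

For fixed $p$ and $\epsilon$, our method makes $p$ passes, uses $\tilde O(d^{3/2}/\epsilon)$ memory, and has 2-Wasserstein error $\tilde O((d/n)^{(p+1)/2})+\epsilon/\sqrt n$. If $n=d^{1+s}$ and $1/s$ is not an integer, $\lceil 1/s\rceil$ passes therefore bring the error below the posterior standard deviation. In the worst case over the class, one pass fewer is not enough, even for algorithms that keep $\exp(d^c)$ bits and a small constant fraction of the observations. For smooth generalized linear models in the class, including logistic regression with Gaussian covariates, $\tilde O(d)$ memory and $\tilde O(nd)$ time suffice.

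## Introduction

This paper studies the cost of drawing one sample from a posterior

$$\Pi_n(dx)\propto e^{-nf(x)}dx,\qquad f(x)=\frac1n\sum_{i=1}^nF(x,\xi_i),\qquad x\in\mathbb R^d. \tag{1}$$

The function $F(\cdot,\xi_i)$ is the loss of observation $i$ plus its share of the negative log-prior. Stochastic gradient MCMC (Welling and Teh 2011) was introduced for data sets too large to read many times, and its variants are commonly compared by their number of data passes. In regular models $\Pi_n$ has standard deviation about $n^{-1/2}$ in every direction, so the sampling error should be below $n^{-1/2}$. At this accuracy plain subsampling loses its advantage (Nagapetyan et al. 2017; Brosse, Durmus, and Moulines 2018). Control variates restore it (Baker et al. 2019), but they start from an approximate mode and a full gradient, which cost passes of their own.

Zhang et al. (2021) proposed HSG-HMC, which uses one observation per iteration and mixes its gradient into a recursive estimator with weight $1/k$. They chose this weight to control the mean square error. On a stream it has a second effect: all observations read so far count equally, so the estimator follows the gradient of the data actually seen. That gradient defines the posterior, which raises the question of whether one pass, or a bounded number of passes, can be enough.

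The one-pass guarantees we know use Gaussian approximations. That of Lee, Choi, and Chae (2025) assumes $n\gg d^3$, and general guarantees for the Laplace approximation assume $n\gg d^2$ (Katsevich 2023). General-purpose samplers avoid such approximations, but their number of passes grows with $d$. Our contributions are the following.

- We propose Streaming Hybrid HMC (SH-HMC). When $f$ is well conditioned on a known ball carrying the posterior and the noise has the size described in the abstract, each pass multiplies its error bound by $\tilde O(\sqrt{d/n})$, up to a discretization term. Thus $p$ passes suffice when $n\gg d^{1+1/p}$. The individual losses may be nonconvex, and so may $f$ outside the ball.
- We prove that the exponent $1+1/p$ is optimal for this class, for every fixed $p$. Below the threshold, $\exp(d^c)$ bits of memory and a buffer of $cn$ observations do not suffice.
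- For smooth generalized linear models in the class, the upper bound holds with nearly linear memory and time.
- Under a well-conditioned log-Sobolev inequality and global noise bounds, with no convexity, a bounded number of passes suffices when $n\ge d^{1+s}$.

| Method | Passes | Memory | Sample size |
|---|---|---|---|
| Online variational Bayes (Lee, Choi, and Chae 2025) | 1 | $O(d^2)$ and a mini-batch | $n\gg d^3$ |
| Parallel Langevin (Anari, Chewi, and Vuong 2024) | $\mathrm{polylog}(d)$ | $\tilde O(d^{3/2})$ | any |
| SH-HMC, Assumptions 1–3 | $p$ | $\tilde O(d^{3/2})$ | $n\gg d^{1+1/p}$ |
| SH-HMC, Assumptions 1–4 | $p$ | $\tilde O(d)$ | $n\gg d^{1+1/p}$ |
| Any method, worst case under Assumptions 1–3 | $p$ | needs $\exp(d^{\Omega(1)})$ | $d\le n\ll d^{1+1/p}$ |

Table 1: Cost of one accurate sample at constant condition number. The first two rows are total variation results under their own assumptions. The others concern $\mathcal W_2\le\epsilon/\sqrt n$, with $p,\epsilon$ fixed and noise parameters $G,M=\tilde\Theta(\sqrt d)$. Here $\gg$ and $\ll$ mean separation by a power of $d$.

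## Notation and Preliminaries

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|Y\|_{L^2}=(\mathbb E\|Y\|^2)^{1/2}$, and $\mathcal W_2$ for the 2-Wasserstein distance. The symbol $\tilde O$ hides powers of $\log n$. Constants $C$ may change from line to line. We denote by $\hat\Pi$ the law of an algorithm's output *conditional on the data*. For an interval $I\subset\{1,\dots,n\}$, let

$$\phi_I(x)=\frac1{|I|}\sum_{i\in I}\nabla F(x,\xi_i),\qquad N_I=\phi_I-\nabla f .$$

**Streaming algorithms.** A $p$-pass algorithm reads $\xi_1,\dots,\xi_n$ in order, $p$ times. In the lower bound it may carry, from one observation to the next, $S$ bits and a *buffer* of indexed observations chosen among those already read. It may perform any measurable computation and consult an unlimited random string. Its output is a function of the final bits, the final buffer and that string.

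**The hybrid estimator.** HSG-HMC uses

$$g_k=\rho_k\nabla F(x_k,\xi_k)+(1-\rho_k)\big(g_{k-1}+\nabla F(x_k,\xi_k)-\nabla F(x_{k-1},\xi_k)\big),\quad \rho_k=1/k. \tag{2}$$

Every move of $x_k$ adds an error proportional to its length. Since a Markov chain never stops moving, these errors keep arriving.

## Methodology

We draw the randomness of an entire HMC run in advance. The run then solves a deterministic fixed-point equation, and we apply the hybrid estimator to that equation. Its iterates converge, so the errors caused by their movement shrink.

**HMC as a fixed point.** Suppose $f$ is $L$-smooth, and $\mu$-strongly convex on a ball $\mathcal D$. Put $\kappa=L/\mu$ and $T(x)=x-\nabla f(x)/L$. The Hamiltonian equation $x''=-\nabla f(x)/L$ is equivalent to

$$x(\tau)=x(0)\cos\tau+x'(0)\sin\tau+\int_0^\tau\sin(\tau-s)\,T(x(s))\,ds. \tag{3}$$

We chain $K$ trajectories of duration $\pi/2$, with independent initial velocities $v_1,\dots,v_K\sim\mathcal N(0,I/(nL))$. Each is represented at the times $\tau_i=i\pi/(2m)$, $1\le i\le m$. For a degree $r\ge0$, take weights $w_{il}$ such that, for all polynomials $y$ of degree at most $r$,

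$$\sum_{l=1}^m w_{il}\,y(\tau_l)=\int_0^{\tau_i}\sin(\tau_i-s)y(s)\,ds,\qquad \sum_l|w_{il}|\le1-\cos\tau_i+\frac1{8\kappa}. \tag{4}$$

An *array* $X$ has one vector $X_{k,i}\in\mathbb R^d$ for each *node* $(k,i)$, and functions on $\mathbb R^d$ act on arrays node by node. With $v_0=0$ and $Y_{0,l}=0$, define

$$Z_{k,i}=v_{k-1}\cos\tau_i+v_k\sin\tau_i,\qquad (QY)_{k,i}=\cos\tau_i\sum_lw_{ml}Y_{k-1,l}+\sum_lw_{il}Y_{k,l},$$

$$\Psi(X,g)=\mathrm{Proj}_{\mathcal D}\big(Z+Q(X-g/L)\big). \tag{5}$$

The discretized run is the solution of $X=\Psi(X,\nabla f(X))$.

**Blocks.** We cut the stream into consecutive blocks $I_1,\dots,I_J$ of sizes $b_1,\dots,b_J$ and write $\phi_j=\phi_{I_j}$. The sizes form a *$(b,\alpha)$-schedule* if $b_1=b_J=b$, they are first nondecreasing and then nonincreasing, and adjacent sizes differ by a factor of at most $1+\alpha/2$. Small early blocks keep the poor initial iterates from affecting many observations. Small late blocks let the iterate respond to the last observations before the pass ends.

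**Algorithm 1: Streaming Hybrid HMC**

```
Require: map Ψ, blocks I_1,...,I_J, number of passes p.
X_0 = X_1 = 0.
for t = 1 to pJ do
    Let j = j(t) in {1,...,J} be congruent to t modulo J.
    Read block j one observation at a time,
        accumulating φ_j(X_t) and φ_j(X_{t-1}).
    Add Δ_t = φ_j(X_t) - φ_j(X_{t-1}) to every existing record A_l.
    Set the record A_j = φ_j(X_t).
    g_t = (Σ_l b_l A_l) / (Σ_l b_l), over existing records.
    X_{t+1} = Ψ(X_t, g_t).
end for
Output the last node of X_{pJ+1}.
```

The algorithm stores $O(J)$ arrays and never stores a block of observations.

**Remark 1.** In the first pass, $g_t$ is the estimator (2) applied to blocks, with $\rho_t=b_t/(b_1+\dots+b_t)$. That estimator is due to Cutkosky and Orabona (2019) and Tran-Dinh et al. (2019), and the weight $1/k$ also appears in ROOT-SGD (Li et al. 2020). The record update is a cyclic form of SILVER (Oko et al. 2024). Growing blocks were used by Frostig et al. (2015). Fixed-point formulations of sampling dynamics were used by Lee, Song, and Vempala (2018) and by Anari, Chewi, and Vuong (2024). Our additions are the use of the estimator on a whole run, the two-sided schedule, and the resulting gain in every pass.

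## Theoretical Analysis

All proofs are in the appendix. Let $\mathcal D\ni0$ be closed and convex, and let $G>0$ and $M\ge L$. The first two assumptions concern all intervals with $|I|\ge M^2/L^2$.

**Assumption 1 (Bounded noise).** $\|N_I(x)\|\le G/\sqrt{|I|}$ for all $x\in\mathcal D$.

**Assumption 2 (Lipschitz noise).** $N_I$ is $M/\sqrt{|I|}$-Lipschitz on $\mathcal D$.

**Assumption 3 (Dominant mode).** $\mathcal D=\{\|x\|\le R\}$. The function $f$ is $C^2$, with $\|\nabla^2f\|\le L$ on $\mathbb R^d$ and $\nabla^2f\succeq\mu I$ on $\mathcal D$. For some $\gamma>0$, $f(x)\ge\min_{\mathcal D}f+\gamma\|x\|$ whenever $\|x\|\ge R$.

Assumptions 1 and 2 are analogues of the bounded variance and mean-squared smoothness conditions of Zhang et al. (2021). They are more demanding in that the bounds must hold for all $x$ at once on the realized data. The algorithm knows $n,\mu,L,R$ and $M$.

We first check that the objects used by the method exist.

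**Lemma 1.** *(a) Let $n\ge2$, $\alpha\in(0,1]$ and $J=2\lceil5\alpha^{-1}\ln n\rceil+1$. For every integer $b\ge4/\alpha$ with $Jb\le n$, there is a $(b,\alpha)$-schedule of $J$ blocks. (b) Weights satisfying (4) exist whenever $m\ge\max\{1,51\kappa r^2\}$.*

The next lemma allows any finite node set, with a norm $\|X\|=\max_a\omega_a\|X_a\|$ where $0<\omega_a\le1$. Call a map $\Psi$ into $\mathcal D$-valued arrays *$(\alpha,\beta)$-stable* if

$$\|\Psi(X,\nabla f(X)+e)-\Psi(X',\nabla f(X')+e')\|\le(1-\alpha)\|X-X'\|+\beta\|e-e'\| \tag{6}$$

for all $\mathcal D$-valued $X,X'$ and all arrays $e,e'$. There is then a unique $X^*$ with $X^*=\Psi(X^*,\nabla f(X^*))$.

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\Psi$ be $(\alpha,\beta)$-stable with $\nu:=\alpha/\beta\le L$. Take $J$ as in Lemma 1 and $b=\lceil(32J^2M/\nu)^2\rceil$, and suppose $\theta:=\sqrt{Jb/n}\le1$. With a $(b,\alpha)$-schedule, Algorithm 1 satisfies, for every $p\ge1$,*

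$$\|X_{pJ+1}-X^*\|\le\frac{\theta^p}\alpha\Big(\frac{24G}\nu\sqrt{\frac Jn}+\theta\,\|\Psi(0,\nabla f(0))\|\Big).$$

We use this schedule from now on. To compare $X^*$ with exact HMC, let $x(\cdot)$ solve (3) with $(x(0),x'(0))\sim\Pi_n\otimes\mathcal N(0,I/(nL))$, and define the quadrature error

$$\mathcal E=\max_i\Big\|\int_0^{\tau_i}\sin(\tau_i-s)T(x(s))\,ds-\sum_lw_{il}T(x(\tau_l))\Big\|.$$

**Lemma 3.** *Let Assumption 3 hold and put $\omega_{k,i}=(1+\frac1{4\kappa})^{k-K}$. The map (5) is $(\frac1{3\kappa},\frac2L)$-stable. There is $C=C(\mu,L,R,\gamma)$ such that, if $n\ge Cd\log n$,*

$$\mathcal W_2\big(\mathrm{Law}(X^*_{K,m}),\Pi_n\big)\le C\big(\|\mathcal E\|_{L^2}+e^{-K/(5\kappa)}+\sqrt{Km}\,e^{-n/C}\big).$$

These lemmas give the general upper bound.

**Theorem 1.** *Under Assumptions 1–3 there is $C=C(\mu,L,R,\gamma)$ with the following property. Let $n\ge C(d\log n+M^2\log^5n)$, $p\ge1$ and $1\le m\le n$. Then SH-HMC with $r=0$ and $K=\lceil10\kappa\ln n\rceil$ satisfies*

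$$\mathcal W_2(\hat\Pi,\Pi_n)\le\Big(1+\frac GM\Big)\Big(\frac{CM\log^{5/2}n}{\sqrt n}\Big)^{p+1}+\frac Cm\sqrt{\frac dn}. \tag{7}$$

*It stores $O(md\log^2n)$ numbers and evaluates $O(m\log n)$ gradients per observation per pass.*

Each iteration applies a $C$-Lipschitz map to the stored arrays, and there are $O(p\log n)$ iterations. Hence $O(p\log n)$ bits per number suffice when $G$ is polynomial in $n$.

Accuracy $\epsilon/\sqrt n$ in (7) requires $m\asymp\sqrt d/\epsilon$. For generalized linear models, far fewer nodes are needed.

**Assumption 4 (Smooth generalized linear model).** $F(x,\xi_i)=\psi_i(\langle a_i,x\rangle)+\lambda\|x\|^2/2$. For a constant $H$, we have $|\psi_i^{(k)}|\le H$ for $3\le k\le p+2$, $\|a_i\|^2\le Hd\log n$, and $\frac1n\sum_ia_ia_i^\top\preceq HI$.

**Theorem 2.** *Fix $p$, let Assumptions 1–4 hold, and let $n$ be as in Theorem 1, with constants now depending also on $p$ and $H$. For suitable $r,K=O(\log n)$ and $m=O(\log^2n)$, the bound (7) holds with its last term replaced by $C(d\log^2n/n)^{(p+1)/2}$. The method stores $O(d\log^4n)$ numbers and evaluates $O(\log^3n)$ gradients per observation per pass.*

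**Corollary 1.** *Consider well-specified logistic regression with covariates $\mathcal N(0,I_d)$, a true parameter of norm at most one, and prior $\mathcal N(0,I_d)$. Fix $p$ and let $n\ge C_pd\log^6n$. With probability at least $1-1/n$ over the data, SH-HMC achieves*

$$\mathcal W_2(\hat\Pi,\Pi_n)\le C_p\,(d\log^6n/n)^{(p+1)/2}$$

*in $p$ passes, $\tilde O(d)$ memory and $\tilde O(nd)$ time.*

Lemma 2 also applies without convexity. We do not claim that the resulting number of passes is optimal.

**Theorem 3.** *Let Assumptions 1 and 2 hold on $\mathcal D=\mathbb R^d$, with $d,G\le n$. Suppose $f\in C^2$, $\|\nabla^2f\|\le L$, $\|\nabla f(0)\|\le L$, and*

$$\mathrm{KL}(\rho\,\|\,\Pi_n)\le\tfrac1{2n\mu}\,\mathbb E_\rho\|\nabla\ln(d\rho/d\Pi_n)\|^2\quad\text{for all }\rho.$$

*There is $C=C(\mu,L)$ such that, if $\theta':=CMn^{-1/2}\log^{5/2}n\le\frac12$ and $\epsilon\in[1/n,1]$, then Algorithm 1 with a suitable $\Psi$ reaches $\mathcal W_2\le\epsilon/\sqrt n$ in $\lceil C\ln n/\ln(1/\theta')\rceil$ passes. It stores $\tilde O(d^2/\epsilon^2)$ numbers.*

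We now turn to the lower bound.

**Theorem 4.** *For each $p\ge1$ there is $C=C(p)$ with the following property. Let $S\ge2$, $\ell=\lceil C\ln(Sn)\rceil$, $(p+1)\ell\le d\le n$ and $2\le G,M\le\sqrt n$. Suppose that*

$$\Delta:=\ell^{-7(p+1)}\,\frac G{\sqrt n}\Big(\frac M{\sqrt n}\Big)^p\ \ge\ \frac1{\sqrt n}.$$

*Then there are a loss $F$ and a law for i.i.d. observations such that the following holds for every $p$-pass algorithm with $S$ bits and a buffer of $n/C$ observations. With probability at least $0.9$ over the data, Assumptions 1–3 hold with $(\mu,L,R,\gamma)=(\frac12,2,1,\frac18)$, and $\mathcal W_2(\hat\Pi,\Pi_n)\ge\Delta$.*

For $G\ge M$ and polynomial memory, this matches the first term of (7) up to logarithms, as long as $\Delta\ge n^{-1/2}$. Together the two bounds determine the number of passes.

**Corollary 2.** *Fix $\epsilon\in(0,1)$ and $s>0$ with $1/s$ not an integer. Let $n=\lceil d^{1+s}\rceil$, with $d$ sufficiently large.*

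1. *Under Assumptions 1–3 with fixed $\mu,L,R,\gamma$ and $G,M=\tilde O(\sqrt d)$, SH-HMC reaches $\mathcal W_2\le\epsilon/\sqrt n$ in $\lceil1/s\rceil$ passes with $\tilde O(d^{3/2})$ bits.*
2. *If $s<1$, there are $c>0$ and an i.i.d. model with the following property. For every algorithm with $\lceil1/s\rceil-1$ passes, $\exp(d^c)$ bits and a buffer of $cn$ observations, with probability at least $0.9$, Assumptions 1–3 hold with $G=M=\sqrt d$ and $\mathcal W_2\ge d^c/\sqrt n$.*

**Remark 2.** Theorem 4 is a worst-case statement about losses satisfying Assumptions 1–3. Its loss is not a normalized likelihood. Its observations are tables with more than $S$ entries, which is why the model allows a separate buffer. It gives no lower bound under Assumption 4.

## Related Work

**Posterior sampling with many observations.** Lee, Mangoubi, and Vishnoi (2019) update a posterior sample cheaply as data arrive, but revisit old observations. Chen et al. (2026) sample finite sums to high accuracy with $\tilde O(n+\bar\kappa\sqrt{nd})$ gradients and random access. Here $\bar\kappa$ involves the smoothness of a single loss and is of order $d$ for covariates of norm $\sqrt d$. Corollary 1 uses $\tilde O(n)$ gradients, for a guarantee in $\mathcal W_2$ rather than total variation. Lee et al. (2026) extend the online Bernstein–von Mises theorem to updates that do not need growing mini-batches.

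**Exact gradients.** A sampler with few rounds of full gradients is also a streaming algorithm. Anari, Chewi, and Vuong (2024) use polylogarithmically many rounds. OpenAI (2026) uses $d^{o(1)}$ queries for well-conditioned targets, with unrestricted computation. Neither result exploits the similarity between different parts of the data.

**Optimization and lower bounds.** That similarity drives the convergence rate of DANE (Shamir, Srebro, and Zhang 2014), where each machine keeps its share of the data. Arjevani and Shamir (2015) prove multi-round lower bounds in that setting under structural restrictions on the algorithm. The streaming lower bounds of Dagan, Kur, and Shamir (2019) and Sharan, Sidford, and Valiant (2019) concern linear problems and memory up to order $d^2$. Our proof of Theorem 4 adapts round elimination for pointer chasing (Nisan and Wigderson 1993) to pointers that are sums over i.i.d. observations.

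## Conclusion

Under Assumptions 1–3 with noise parameters of order $\sqrt d$, the threshold for posterior sampling in $p$ passes is $n=d^{1+1/p+o(1)}$. Above it, SH-HMC succeeds with $\tilde O(d^{3/2})$ memory, and with $\tilde O(d)$ memory for smooth generalized linear models. Below it, the worst case requires $\exp(d^{\Omega(1)})$ bits. We have not optimized the logarithms or the dependence on the condition number, and we report no experiments. The optimal number of passes under a log-Sobolev inequality alone is left open.

## Appendix

### Proof of Lemma 1

(a) Put $c_0=b$ and $c_{i+1}=\lfloor(1+\alpha/2)c_i\rfloor$. Then $c_{i+1}\ge(1+\alpha/4)c_i\ge e^{\alpha/5}c_i$. The sequence $c_0,\dots,c_{(J-1)/2},\dots,c_0$ has the required shape and sum at least $n$. While the sum exceeds $n$, subtract one from the leftmost largest entry. That entry exceeds $b$ because $n\ge Jb$. The step preserves the end values and unimodality, and it preserves the ratio condition because $1/b\le\alpha/2$.

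(b) Let $h=\pi/(2m)$ and $\tau_0=0$. Put $w^0_{il}=\int_{\tau_{l-1}}^{\tau_l}\sin(\tau_i-s)\,ds$ for $l\le i$, and $w_{il}^0=0$ otherwise. These weights are nonnegative and sum to $1-\cos\tau_i$. For Lipschitz $y$,

$$\Big\|\int_0^{\tau_i}\sin(\tau_i-s)y(s)\,ds-\sum_lw^0_{il}y(\tau_l)\Big\|\le h\int_0^{\pi/2}\|y'\|. \tag{8}$$

For $r=0$ we use $w^0$, which has a closed form and need not be stored.

For a real polynomial $y$ of degree at most $r$, Markov's inequality on $[0,\pi/2]$ gives $\|y'\|_\infty\le(4r^2/\pi)\|y\|_\infty$. Every point is within $h$ of a node, so $\|y\|_\infty\le2\max_l|y(\tau_l)|$. The error functional in (8) is therefore bounded by $4hr^2\max_l|y(\tau_l)|$, and $4hr^2\le1/(8\kappa)$. By Hahn–Banach it equals $\sum_lw^1_{il}y(\tau_l)$ for some weights with $\sum_l|w_{il}^1|\le1/(8\kappa)$. Take $w=w^0+w^1$. The correction does not depend on the data and can be found by linear programming. ∎

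### Proof of Lemma 2

Since $M\ge L\ge\nu$, we have $b\ge4/\alpha$ and $b\ge M^2/L^2$. So the schedule exists, and the assumptions apply to every union of consecutive blocks. Write

$$B=\max_jb_j\ge n/J,\quad \vartheta=\sqrt{b/B}\le\theta,\quad \delta_j=M/\sqrt{b_j},\quad \delta=M/\sqrt b\le\nu/(32J^2).$$

Let $b_j^-=\max_{l\le j}b_l$ and $b_j^+=\max_{l\ge j}b_l$. Unimodality gives $b_j^-b_j^+=b_jB$. Put $\Lambda=24G/\nu+\sqrt b\,\|\Psi(0,\nabla f(0))\|$. For $t=(q-1)J+j$, which lies in pass $q$, define

$$U_t=\Lambda\frac{\sqrt{b_j}}{b_j^-}\quad(q=1),\qquad U_t=\Lambda\vartheta^{q-1}\frac{\sqrt{b_j^+}}B\quad(q\ge2).$$

Then $U_{qJ}=U_{qJ+1}=\Lambda\vartheta^q/\sqrt B$, and $U_t\le U_{t-1}\le(1+\alpha/4)U_t$ for all $t\ge2$. Let $u_t=\|X_t-X_{t-1}\|$. We will prove $u_{t+1}\le U_t$ by induction.

**Step 1: an inequality for $U$.** Let $t'<s<t'+J$, $j=j(t')$ and $l=j(s)$. We claim

$$b_j(\delta_l+\delta_j)U_s\le2\delta BU_{t'+J}. \tag{9}$$

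Let $t'+J$ lie in pass $q\ge2$. The right side equals

$$2\delta\Lambda\vartheta^{q-1}\sqrt{b_j^+}=2M\Lambda\vartheta^{q-2}\sqrt{b_j^+/B}.$$

If $s$ lies in pass $q$, (9) follows from $\delta_l+\delta_j\le2\delta$, $U_s\le\Lambda\vartheta^{q-1}/\sqrt B$ and $b_j\le\sqrt{Bb_j^+}$.

Otherwise $s$ lies in pass $q-1$ and $l>j$. For $q=2$, the left side is

$$M\Lambda\frac{b_j+\sqrt{b_jb_l}}{b_l^-}\le2M\Lambda\sqrt{b_j/b_j^-}=2M\Lambda\sqrt{b_j^+/B}.$$

For $q\ge3$, it is

$$\frac{M\Lambda\vartheta^{q-2}}B\Big(b_j\sqrt{b_l^+/b_l}+\sqrt{b_jb_l^+}\Big).$$

Both terms in parentheses are at most $\sqrt{Bb_j^+}$. Indeed $b_l^+\le b_j^+$, and either $b_l=b_l^+$ or $l$ precedes the peak, in which case $b_l\ge b_j$. This proves (9).

**Step 2: record errors.** Let $e_j^t=A_j-\phi_j(X_t)$ after iteration $t$. It is zero when block $j$ has just been read. At any other iteration $s$, it changes by

$$(\phi_{j(s)}-\phi_j)(X_s)-(\phi_{j(s)}-\phi_j)(X_{s-1}),$$

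which has norm at most $(\delta_{j(s)}+\delta_j)u_s$. Suppose $u_s\le2U_s$ for all $s\le t$, and block $j$ was last read at time $t'\le t$. Then (9) gives

$$b_j\|e_j^t\|\le4J\delta BU_{t'+J}\le4JM\Lambda. \tag{10}$$

**Step 3: induction.** By (6) and Assumption 1,

$$u_2\le\|\Psi(0,\nabla f(0))\|+\beta G/\sqrt b\le U_1.$$

Let $t\ge2$ and assume $u_s\le U_{s-1}$ for $2\le s\le t$, so that (10) applies. Put $z_t=g_t-g_{t-1}-\Delta_t$. By (6) and Assumption 2,

$$u_{t+1}\le(1-\alpha+\beta\delta)u_t+\beta\|z_t\|\le(1-\alpha/2)U_t+\beta\|z_t\|.$$

It suffices to show $\|z_t\|\le\nu U_t/2$.

If $t\le J$, put $n_t=b_1+\dots+b_t$. Then $z_t=(b_t/n_t)(\phi_t(X_{t-1})-g_{t-1})$, where

$$g_{t-1}=\phi_{\{1,\dots,n_{t-1}\}}(X_{t-1})+\frac1{n_{t-1}}\sum_{l<t}b_le_l^{t-1}.$$

Using Assumption 1, (10), $n_{t-1}\ge b_t/2$ and $n_t\ge b_t^-$, we get

$$\|z_t\|\le\frac{b_t}{b_t^-}\Big(\frac{3G}{\sqrt{b_t}}+\frac{8J^2M\Lambda}{b_t}\Big)\le\Big(\frac{3G}\Lambda+8J^2\delta\Big)U_t\le\frac\nu2U_t.$$

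If $t>J$ and $j=j(t)$, then $z_t=-(b_j/n)e_j^{t-1}$. Applying (10) with $t'=t-J$ gives $\|z_t\|\le4J\delta U_t\le\nu U_t/2$. This closes the induction.

**Step 4: final error.** Let $t=pJ$. Since $\sum_jb_j\phi_j=n\nabla f$, (10) and the monotonicity of $U$ give

$$\|g_t-\nabla f(X_t)\|\le\sum_j\frac{b_j}n\|e_j^t\|\le4J^2\delta U_t\le\nu U_t/8.$$

Hence (6) yields

$$\|X_{t+1}-X^*\|\le(1-\alpha)\big(\|X_{t+1}-X^*\|+U_t\big)+\alpha U_t/8.$$

So $\|X_{t+1}-X^*\|\le U_t/\alpha=\Lambda\vartheta^p/(\alpha\sqrt B)$, which implies the lemma. ∎

### Proof of Lemma 3

**Stability.** By (4), the absolute row sums of $Q$ are at most $1+1/(4\kappa)$. Its weighted norm is thus at most $(1+1/(4\kappa))^2\le1+9/(16\kappa)<2$. The map $T$ is $(1-1/\kappa)$-Lipschitz on $\mathcal D$, and the projection is nonexpansive. This gives (6) with the stated constants.

**Tails.** The global minimizer of $f$ lies inside $\mathcal D$, and smoothness gives $\int e^{-n(f-\min f)}\ge(2\pi/(nL))^{d/2}$. For an integer $k\ge0$ and $n\gamma\ge2$,

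$$\int_{\|x\|>R}\|x\|^ke^{-n\gamma\|x\|}dx\le k!\,e^{-(n\gamma-2)R}\int e^{-\|x\|}dx\le k!\,e^{-(n\gamma-2)R}(2\sqrt d)^d.$$

For $n\ge Cd\log n$ it follows that

$$\mathbb E_{\Pi_n}\big[\|x\|^k\mathbf 1_{x\notin\mathcal D}\big]\le k!\,e^{-n/C}. \tag{11}$$

**Coupling.** Draw $x_1(0)\sim\Pi_n$ independently of the velocities. Let $x_k(\cdot)$ solve (3) with $x_k'(0)=v_k$ and $x_{k+1}(0)=x_k(\pi/2)$. The flow preserves volume and $f(x)+L\|x'\|^2/2$. Hence every $(x_k(s),x_k'(s))$ has law $\Pi_n\otimes\mathcal N(0,I/(nL))$.

Let $\bar X_{k,i}=x_k(\tau_i)$, and let $\mathcal E_k$ be the quadrature error of trajectory $k$, which has the law of $\mathcal E$. Apply (3) to $x_k$ at time $\tau_i$ and, for $k\ge2$, to $x_{k-1}$ at time $\pi/2$. This gives

$$\|\bar X-Z-QT(\bar X)\|\le\omega_{1,1}\|x_1(0)\|+3\max_k\omega_{k,1}\mathcal E_k.$$

Since $\sum_k\omega_{k,1}^2\le C$, the right side has $L^2$ norm at most $C(e^{-K/(5\kappa)}+\|\mathcal E\|_{L^2})$.

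Put $\tilde X=\mathrm{Proj}_{\mathcal D}\bar X$. By (11), $\|\bar X-\tilde X\|_{L^2}\le C\sqrt{Km}\,e^{-n/C}$. Since $T$ is 2-Lipschitz on $\mathbb R^d$,

$$\frac{\|\tilde X-X^*\|}{3\kappa}\le\|\tilde X-\Psi(\tilde X,\nabla f(\tilde X))\|\le\|\bar X-Z-QT(\bar X)\|+4\|\bar X-\tilde X\|.$$

The lemma follows because $\bar X_{K,m}\sim\Pi_n$ and $\omega_{K,m}=1$. ∎

### Proof of Theorem 1

Apply Lemma 2 for each value of the velocities. Here $\nu=\mu/6$, $J\le C\log n$, $\theta\le CMn^{-1/2}\log^{5/2}n$ and $\|\Psi(0,\nabla f(0))\|\le R$. This bounds $\|X_{pJ+1}-X^*\|$ by the first term of (7).

By (8), $\mathcal E\le(\pi/m)\int_0^{\pi/2}\|x'\|$. Stationarity then gives $\|\mathcal E\|_{L^2}\le Cm^{-1}\sqrt{d/n}$. The other terms of Lemma 3 are $O(n^{-2})$ and are absorbed because $m\le n$. There are $O(J)$ arrays of $Km$ vectors each, which gives the stated costs. ∎

### Proof of Theorem 2

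We show that $T(x(s))$ is close to a polynomial in $s$ of degree $O(\log n)$. Let $\bar x$ be the mean of $\Pi_n$ conditioned on $\mathcal D$, and put

$$y(s)=x(s)-\bar x,\qquad |y|_a=\max_i|\langle a_i,y\rangle|,\qquad \Theta=\frac1n+\sup_{s\le\pi/2}\big(|y(s)|_a+\|y(s)\|\big).$$

**Step 1: moments of $\Theta$.** The conditioned posterior is $n\mu$-strongly log-concave. Under it, $\langle u,x-\bar x\rangle$ is sub-Gaussian with variance proxy $\|u\|^2/(n\mu)$. The same holds for $\langle u,x'(s)\rangle$ by stationarity. Bound the supremum by the value at $s=0$ plus $\int_0^{\pi/2}(|x'|_a+\|x'\|)$. The sub-Gaussian maximal inequality, Minkowski's inequality and (11) give

$$(\mathbb E\,\Theta^{2p+2})^{1/(2p+2)}\le C\sqrt{d/n}\,\log n. \tag{12}$$

**Step 2: the nonlinear force.** Write $\nabla f(\bar x+y)/L=c+\Sigma y+\Gamma(y)$, where $c=\nabla f(\bar x)/L$ and $\Sigma=\nabla^2f(\bar x)/L$. Let $\Gamma_p$ be the Taylor polynomial of $\Gamma$ at zero of degree $p$. Assumption 4 implies $\|\frac1n\sum_ia_iz_i\|^2\le\frac Hn\sum_iz_i^2$ for all $z\in\mathbb R^n$. Taylor's theorem for each $\psi_i'$ therefore gives

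$$\|\Gamma(y)-\Gamma(\tilde y)\|\le C\max(|y|_a,|\tilde y|_a)\|y-\tilde y\|,\qquad\|\Gamma(y)-\Gamma_p(y)\|\le C|y|_a^{p+1}.$$

Let $E_r(y)$ be the least uniform error on $[0,\pi/2]$ of an $\mathbb R^d$-valued polynomial approximation of degree at most $r$. We use the classical de la Vallée Poussin mean $V_r$ of the Chebyshev expansion. It reproduces polynomials of degree $r$, returns polynomials of degree at most $2r$, and is given by a scalar kernel of $L^1$ norm at most 3. Hence $\|y-V_ry\|_\infty\le4E_r(y)$ and $|V_ry(s)|_a\le3\Theta$. Approximating $\Gamma(y)$ by $\Gamma_p(V_ry)$ yields

$$E_{2pr}(\Gamma\circ y)\le C\Theta E_r(y)+C\Theta^{p+1}. \tag{13}$$

**Step 3: the linear dynamics.** Let $\mathcal I$ denote double integration from zero, so that $\|\mathcal I^i\|\le(\pi/2)^{2i}/(2i)!$. Iterating the equation $y''=-c-\Sigma y-\Gamma(y)$ gives

$$y=\sum_{i<N}(-\Sigma\mathcal I)^i\big(y(0)+sy'(0)-\mathcal I(c+\Gamma\circ y)\big)+(-\Sigma\mathcal I)^Ny.$$

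Choose $N=O(\log n)$ so that the last term is at most $n^{-p}\Theta\le\Theta^{p+1}$. Replacing $\Gamma\circ y$ by its best polynomial approximation gives

$$E_{r+2N}(y)\le CE_r(\Gamma\circ y)+\Theta^{p+1}. \tag{14}$$

**Step 4: iteration.** Suppose $\Theta\le1$. Start from $E_1(y)\le\Theta$ and apply (13) and then (14), $p$ times. Each round gains a factor $C\Theta$, so $E_{r'}(y)\le C\Theta^{p+1}$ for a deterministic $r'=O(\log n)$. Since $T(x)=\bar x-c+(I-\Sigma)y-\Gamma(y)$, another use of (13) gives

$$E_r(T\circ x)\le C\Theta^{p+1},\qquad r=2pr'.$$

This also holds when $\Theta>1$, because $T(x(s))$ stays within $2\Theta$ of $T(\bar x)$.

Take this $r$, $m=\lceil51\kappa r^2\rceil$ and $K=\lceil5\kappa(p+1)\ln n\rceil$. By (4), $\mathcal E\le3E_r(T\circ x)$. Now (12) and Lemmas 2 and 3 prove the theorem. ∎

### Proof of Corollary 1

Take $R=3$. Each derivative of the logistic loss of positive order is bounded. Standard Gaussian bounds give $\max_i\|a_i\|^2\le Cd\log n$ and $\frac1n\sum_ia_ia_i^\top\preceq9I$, except with probability $1/(2n)$. So Assumption 4 holds, and $\|\nabla^2f\|\le4$.

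For fixed $x\in\mathcal D$ and a unit vector $u$, the variables $\langle\nabla F(x,\xi),u\rangle$ and $u^\top\nabla^2F(x,\xi)u$ have bounded sub-exponential norms. Apply Bernstein's inequality with a union bound over intervals, a $\frac14$-net of directions and an $n^{-3}$-net of $\mathcal D$. The gradient and Hessian of each loss are $O(n^{3/2})$-Lipschitz, which extends the result off the net. Except with a further probability $1/(2n)$, the average gradient and Hessian over each interval with $|I|\ge Cd\log n$ are then within $C\sqrt{d\log n/|I|}$ of their expectations, uniformly on $\mathcal D$. Thus Assumptions 1 and 2 hold with $G=M=C\sqrt{d\log n}$.

The expected Hessian is bounded below on $\mathcal D$ by an absolute positive constant, and the expected likelihood gradient vanishes at the true parameter. Hence $f$ is $\mu$-strongly convex on $\mathcal D$ for an absolute $\mu>0$, and its minimizer $\hat x$ has norm at most 2. For $\|x\|\ge3$, convexity gives $f(x)-f(\hat x)\ge\frac\mu2\|x-\hat x\|\ge\frac\mu6\|x\|$. So Assumption 3 holds and Theorem 2 applies. ∎

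### Proof of Theorem 3

Consider the chain $x_{a+1}=x_a-h\nabla f(x_a)+\sqrt{2h/n}\,\zeta_a$, with independent standard Gaussian $\zeta_a$ and $x_0\sim\mathcal N(0,I/(nL))$. For $h\le\mu/(4L^2)$, Theorem 1 of Vempala and Wibisono (2019) states that

$$\mathrm{KL}(x_N\|\Pi_n)\le e^{-\mu hN}\mathrm{KL}(x_0\|\Pi_n)+8hdL^2/\mu.$$

The log-Sobolev inequality gives $\mathrm{KL}(x_0\|\Pi_n)\le\frac n{2\mu}\mathbb E\|\nabla f(x_0)-Lx_0\|^2\le Cn$. It also implies $\mathcal W_2^2\le2\,\mathrm{KL}/(n\mu)$ (Otto and Villani 2000). With $h=\epsilon^2/(Cd)$ and $N=\lceil Ch^{-1}\ln n\rceil$, the law of $x_N$ is therefore within $\epsilon/(2\sqrt n)$ of $\Pi_n$.

The path $(x_a)_{0\le a\le N}$ is the fixed point associated with

$$\Psi(X,g)_a=x_0+\sum_{a'<a}\big(\sqrt{2h/n}\,\zeta_{a'}-hg_{a'}\big).$$

For $\omega_a=(1+2hL)^{-a}$, we have $h\omega_a\sum_{a'<a}\omega_{a'}^{-1}\le1/(2L)$. Hence $\Psi$ is $(\frac12,\frac1{2L})$-stable. Both $\omega_N^{-1}$ and $\|\Psi(0,\nabla f(0))\|_{L^2}$ are at most $n^C$. By Lemma 2, the output is within $n^C\theta'^{\,p}$ of $x_N$ in $L^2$. The stated number of passes makes this at most $\epsilon/(2\sqrt n)$. ∎

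### Proof of Theorem 4

Constants here depend only on $p$. We take $C(p)$, and hence $\ell$, sufficiently large.

**Step 1: the model.** Split the first $(p+1)\ell$ coordinates of $x$ into $x^0,\dots,x^p\in\mathbb R^\ell$. A *table* $z$ consists of a vector $z_0\in\mathbb R^\ell$, called level 0, and vectors $z_j(s)\in\mathbb R^\ell$ for levels $1\le j\le p$ and $s\in\{\pm1\}^\ell$. An observation is a table of independent standard Gaussians.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,0]$ and equals one on $[\frac12,\infty)$. Fix a smooth, compactly supported $\chi$ that equals the identity on $[-1,1]$, applied coordinatewise. Put

$$\eta=\frac1{100p\ell},\qquad\Phi_s(u)=\prod_{a=1}^\ell\varphi(s_au_a/\eta),\qquad\sigma_j=\frac G{\ell^6\sqrt n}\Big(\frac M{\ell^6\sqrt n}\Big)^j,$$

$$h(x;z)=\sigma_0\langle z_0,x^0\rangle+\sum_{j=1}^p\sigma_j\sigma_{j-1}\sum_s\Phi_s\Big(\frac{x^{j-1}}{\sigma_{j-1}}\Big)\Big\langle z_j(s),\chi\Big(\frac{x^j}{\sigma_{j-1}}\Big)\Big\rangle.$$

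The loss is $F(x,\xi)=\frac12\|x\|^2-\sqrt n\,h(x;\xi)$. Since $h$ is linear in $z$, we have $f=\frac12\|x\|^2-h(x;\bar z)$ with $\bar z=n^{-1/2}\sum_i\xi_i$.

**Step 2: the assumptions.** At any point, at most one $\Phi_s$ has a nonzero value or derivative. Moreover $\|\nabla\Phi_s\|\le C\ell^{3/2}$ and $\|\nabla^2\Phi_s\|\le C\ell^3$. If all entries of $z$ are at most $\ell$ in absolute value, the product rule gives

$$\|\nabla h\|\le C\ell^5\sigma_0\le\frac G{4\sqrt n},\qquad\|\nabla^2h\|\le C\ell^5\frac{\sigma_1}{\sigma_0}\le\frac M{4\sqrt n}. \tag{15}$$

Let $\mathcal B$ be the event that, for every interval $I$, all entries of $z_I=|I|^{-1/2}\sum_{i\in I}\xi_i$ are at most $\ell$ in absolute value. Its complement has probability at most $2n^2(p+1)\ell2^\ell e^{-\ell^2/2}\le0.01$. We have

$$N_I=\nabla h(\cdot;\bar z)-\sqrt{n/|I|}\,\nabla h(\cdot;z_I),$$

so (15) gives Assumptions 1 and 2 on $\mathcal B$. It also gives $\frac12I\preceq\nabla^2f\preceq2I$ everywhere, and a minimizer $\hat x$ of norm at most $\frac14$. Assumption 3 follows with the stated constants.

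**Step 3: the mode.** Define

$$v_0=\bar z_0,\qquad s_j=\mathrm{sign}(v_j),\qquad v_j=\bar z_j(s_{j-1}).$$

Each $v_j$ is $\mathcal N(0,I_\ell)$, because $s_{j-1}$ depends only on lower levels. Let $\mathcal M$ be the event that all coordinates of $v_0,\dots,v_{p-1}$ have absolute value at least $\eta$. Then $\mathbb P(\mathcal M^c)\le0.01$.

On $\mathcal B\cap\mathcal M$, near the point $(\sigma_0v_0,\dots,\sigma_pv_p,0)$, we have $f=\frac12\|x\|^2-\sum_j\sigma_j\langle v_j,x^j\rangle$. That point is therefore $\hat x$. The first $(p+1)\ell$ coordinates are independent of the rest under $\Pi_n$, and their law is $\frac n2$-strongly log-concave. Hence

$$\mathbb E_{\Pi_n}\|x^p-\sigma_pv_p\|^2\le2(p+1)\ell/n. \tag{16}$$

**Step 4: what the algorithm has seen.** Fix its random string. Cut the stream into consecutive segments $P_0,\dots,P_p$, each of size at least $n/(2(p+1))$. A *turn* is one reading of one segment. After each turn, record the $S$ bits and the set of indices in the buffer. A sequence of such records up to a given turn takes at most $2^{S'}$ values, where $S'=p(p+1)(S+n)$.

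For $1\le j\le p$, let $\mathsf T_j$ be the records up to and including the turn of $P_{p-j}$ in pass $j$. Let $\mathsf T_0$ be empty. Call an observation *exposed* by $\mathsf T_j$ if its index occurs there, and let $H_j$ be the unexposed part of $P_{p-j}$. For a buffer of at most $n/(4p(p+1)^2)$ observations,

$$|H_j|/n\ge w:=\frac1{4(p+1)}.$$

Call the level-$j$ entries of the observations in $H_j$ *hidden at stage $j$*. Let $\mathcal G_j$ be generated by $\mathsf T_j$ and all other entries. From the end of $\mathsf T_j$ until the next turn of $P_{p-j}$, the algorithm cannot access the hidden entries. Thus $\mathsf T_{j+1}$ and all observations it exposes are $\mathcal G_j$-measurable. Likewise, the output $\hat X$ is $\mathcal G_p$-measurable.

Put $Y_j(s)=|H_j|^{-1/2}\sum_{i\in H_j}(\xi_i)_j(s)$ and $Y_j=Y_j(s_{j-1})$, omitting the argument at level 0. The pointer $s_{j-1}$ is $\mathcal G_j$-measurable, so

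$$v_j=m_j+\sqrt{|H_j|/n}\;Y_j\qquad\text{with }m_j\ \mathcal G_j\text{-measurable}. \tag{17}$$

Let $\varepsilon_j$ be the expected total variation distance between $\mathrm{Law}(Y_j\mid\mathcal G_j)$ and $\mathcal N(0,I_\ell)$. Then $\varepsilon_0=0$.

**Step 5: round elimination.** There is $c\in(0,\frac16]$ such that, for $Y\sim\mathcal N(0,I_\ell)$, every $u\in\mathbb R^\ell$, every $w'\in[w,1]$ and every $s$,

$$\mathbb P\big(\|u+\sqrt{w'}Y\|\le2\sqrt\ell,\ \mathrm{sign}(u+\sqrt{w'}Y)=s\big)\le e^{-3c\ell}. \tag{18}$$

Indeed, if $\|u\|>4\sqrt\ell$, the event forces $\|Y\|>2\sqrt\ell$, which has probability at most $e^{-\ell/2}$. Otherwise at least half the coordinates satisfy $|u_a|\le6$. Each of these takes a prescribed sign with probability at most $\mathbb P(\mathcal N(0,1)\le6/\sqrt w)<1$, independently.

Fix $j\ge1$ and a value $\mathsf t$ of $\mathsf T_j$. The event $\mathsf T_j=\mathsf t$ says that each turn maps the preceding record of $\mathsf t$ to the next one. Let $E_{\mathsf t}$ be this requirement for the turns of $P_{p-j}$ alone. The other turns do not involve the hidden entries. Given $\mathcal G_j$, the hidden entries therefore have their Gaussian law conditioned on $E_{\mathsf t}$.

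Let $\mathsf p_{\mathsf t}$ be the Gaussian probability of $E_{\mathsf t}$ with all non-hidden entries held fixed. Then

$$\mathbb E[1/\mathsf p_{\mathsf T_j}]\le\sum_{\mathsf t}\mathbb E[\mathbf 1_{E_{\mathsf t}}/\mathsf p_{\mathsf t}]\le2^{S'}.$$

Define $D(s)=\mathrm{KL}(\mathrm{Law}(Y_j(s)\mid\mathcal G_j)\,\|\,\mathcal N(0,I_\ell))$. Before conditioning on $E_{\mathsf t}$, the vectors $Y_j(s)$ are independent standard Gaussians. Data processing and superadditivity of relative entropy give $\sum_sD(s)\le\ln(1/\mathsf p_{\mathsf T_j})$. By Jensen's inequality, $\mathbb E\sum_sD(s)\le S'$. The set

$$\mathcal L=\{s:D(s)>e^{-2c\ell}\}$$

thus has $\mathbb E|\mathcal L|\le S'e^{2c\ell}$. Pinsker's inequality gives $\varepsilon_j\le e^{-c\ell}+\mathbb P(s_{j-1}\in\mathcal L)$.

The event $E_{\mathsf t}$ involves only $P_{p-j}$ and the observations exposed by $\mathsf t$. By Step 4, $\mathcal L$ is therefore $\mathcal G_{j-1}$-measurable. Conditioning on $\mathcal G_{j-1}$ and using (17) and (18), we obtain

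$$\mathbb P(s_{j-1}\in\mathcal L)\le\mathbb P(\|v_{j-1}\|>2\sqrt\ell)+\varepsilon_{j-1}+e^{-3c\ell}\,\mathbb E|\mathcal L|.$$

Hence $\varepsilon_j\le\varepsilon_{j-1}+(S'+2)e^{-c\ell}$, and our choice of $\ell$ gives $\varepsilon_p\le0.01$.

**Step 6: the sampling error.** By Anderson's inequality, any ball of radius $\sqrt\ell/2$ has standard Gaussian measure at most $\mathbb P(\chi^2_\ell\le\ell/4)\le0.01$. The output is $\mathcal G_p$-measurable. So (17) shows that, with probability at least $0.96$, the event $\mathcal B\cap\mathcal M$ holds and

$$\|\hat X^p-\sigma_pv_p\|\ge\tfrac12\sigma_p\sqrt{w\ell}.$$

This is true for every random string. By Fubini's theorem and Markov's inequality, with probability at least $0.9$ over the data, $\mathcal B\cap\mathcal M$ holds and the display has probability at least $\frac12$ over the string. For such data, (16) and the triangle inequality give

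$$\mathcal W_2(\hat\Pi,\Pi_n)\ge\sigma_p\sqrt{w\ell/8}-\sqrt{2(p+1)\ell/n}\ge\Delta,$$

because $\sigma_p=\ell^{p+1}\Delta$, $n^{-1/2}\le\Delta$ and $\ell$ is large. ∎

### Proof of Corollary 2

For part 1, take $p=\lceil1/s\rceil$, so that $sp>1$, and $m=\lceil2C\sqrt d/\epsilon\rceil$. Theorem 1 gives $\sqrt n\,\mathcal W_2\le\tilde O(d^{(1-sp)/2})+\epsilon/2$, which is at most $\epsilon$ for large $d$.

For part 2, take $p=\lceil1/s\rceil-1$, so that $sp<1$. With $G=M=\sqrt d$ and $S=\lceil\exp(d^c)\rceil$, we have $\ell=O(d^c)$ and

$$\sqrt n\,\Delta=\Omega\big(d^{(1-sp)/2-7(p+1)c}\big).$$

For small $c>0$ and large $d$ this exceeds $d^c$, and Theorem 4 applies. ∎
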